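\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\mathcal{A}_t^{\mathcal{D}_N}}
\newcommand{\reg}{\mu^{\mathbf{pess}}}
\newcommand{\Best}{B_{\mathrm{est}}}
\newcommand{\Bid}{B_{\mathrm{id}}}
\newcommand{\head}[1]{\textbf{\textit{#1}}.}

\begin{document}
\title{\bf A Tale of Two Stores: A Short Coupling Proof of the Regret Bound
for Pessimistic Offline Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the regret bound of Bian, Wang and Qi for pessimistic dynamic
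pricing from historical data in which some prices never appear. We derive it
from one counting fact: at fixed prices, one customer more or fewer changes
total revenue by at most the highest price. The proof compares two stores that
post the same prices, one facing the true demand and the other the worst-case
demand. It needs no regret decomposition, no simulation lemma and no bound on
the increments of a value function, and it yields the best possible constant.
One explicit example shows that each term of the bound is attained, replacing an
appeal to minimax theory for linear Markov decision processes. We correct two
indexing slips, without which the printed statement is false. The example also
disproves the companion bound for the opportunistic policy.
\end{abstract}

\noindent\textbf{Keywords:} Offline dynamic pricing; Partial identification;
Pessimism; Coupling

\section{Introduction}

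In dynamic pricing \citep{gallego}, a firm sells a limited stock over a finite
season and may revise its price in every period. A firm that learns only from
past records knows nothing directly about prices it has never charged. If demand
falls with price, however, the records confine demand at a missing price between
the demands at its observed neighbors. \citet{bian}, henceforth BWQ, plan
against the worst demand within these limits. Their main result, Theorem~1,
bounds the regret of this pessimistic policy by an estimation term plus an
identification term, with no coverage assumption, and asserts that the bound is
attainable.

The difficulty lies in the dynamics: an error in today's demand changes
tomorrow's stock, and with it all later prices. Existing arguments track this
effect through value functions. They expand the regret into Bellman errors and
then bound each error by the sensitivity of a continuation value to inventory.

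In this paper, we keep the later prices from changing. One store follows the
optimal policy under the true demand. A twin store faces the worst-case demand
and copies the first store's prices, whatever its own stock. Then
\begin{equation}\label{eq:idea}
\text{revenue of the twin}\ \le\ \text{pessimistic value}\ \le\
\text{revenue of the pessimistic policy}
\end{equation}
in expectation, so the regret is at most the revenue gap between the stores.
Because their prices agree, we can bound this gap by counting customers.

\head{Managerial insights}
Each customer of the optimal policy whose arrival the data leave in doubt costs
the firm at most one sale at the top price. Running out of stock earlier or
later does not magnify this cost.

\subsection{Main Results and Contributions}

First, we give a short proof of BWQ's regret bound (Theorem~\ref{thm:main}),
with the corrections listed in Remark~\ref{rem:reading}. The dynamics are
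handled by the Swapping Lemma, a deterministic statement about a queue whose
proof requires no calculation. The only nonelementary input is the
Dvoretzky--Kiefer--Wolfowitz inequality, which BWQ also use. The constants are
explicit and the failure probability is no larger than theirs.

Second, we prove attainability by one example with two-point demand. It matches
the estimation term, including its logarithm, and the identification term,
including its constant.

Third, the same example shows that BWQ's Theorem~2, which claims the same bound
for their opportunistic policy, is false (Proposition~\ref{prop:opp}).

\subsection{Related Literature}

\head{Offline RL}
BWQ's proof follows \citet{jin}. It splits the regret into three sums, determines
the signs of two, and treats the third with a perturbation lemma for the
Q-function. That lemma needs a bound on the increments of the estimated value
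function, which is asserted without proof. For attainability, BWQ invoke the
minimax lower bound of \citet{jin} for linear Markov decision processes.

The shortest general argument we know first reduces regret to the error in
evaluating the optimal policy \citep{uehara,jiang}. It then applies a simulation
lemma \citep{kearns} and bounds the resulting one-step errors. Here, bounding
them by the range of the value function loses a factor equal to the inventory
capacity. Avoiding that loss takes a further induction on marginal values. We
keep the standard pessimism step, the second inequality in \eqref{eq:idea}. The
comparison of two stores replaces the simulation lemma, the one-step estimate and
that induction.

\head{Dynamic pricing}
Sample-path comparisons are an established tool in pricing
\citep[e.g.,][]{zhao}. Charging a bounded amount for each disagreement between
two systems is the idea behind the compensated coupling of \citet{vera}. Changing
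one coordinate at a time is Lindeberg's replacement device, and generating two
variables from one uniform is the classical quantile coupling. What we add is the
Swapping Lemma and its application to a price-copying twin.

\head{Partial identification}
Bounds derived from monotone response go back to \citet{manski}, and the max--min
recursion is robust dynamic programming \citep{iyengar,nilim}. The model, the
confidence bands, the two policies and the form of the bound are BWQ's.

Sections~\ref{sec:model} and~\ref{sec:partial} set up the model and the bands.
Section~\ref{sec:strategies} states the results, and
Section~\ref{sec:discussion} comments on their scope. The Appendix contains all
proofs.

\section{Models and Assumptions}\label{sec:model}

In period $t=1,\dots,T$, the firm holds stock $X_t\in\{0,\dots,L\}$ and posts a
price $A_t\in\mathcal A=\{a_1,\dots,a_K\}$, where $0<a_1<\dots<a_K$. It meets a
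nonnegative integer demand $D_t$ and earns $R_t=A_t(D_t\wedge X_t)$, where
$\wedge$ denotes the minimum.

\begin{assumption}[Demand Model]\label{ass:demand}
Conditionally on the past, on $X_t$ and on $A_t=a$, the demand $D_t$ has
cumulative distribution function (CDF) $F_t(\cdot|a)$. The stock evolves by
$X_{t+1}=X_t-(D_t\wedge X_t)$.
\end{assumption}

Let $\pi^*$ be a deterministic optimal policy, posting $a_t^*(x)$ at stock $x$.
The regret of a policy $\pi$ is
$\E^{\pi^*}\sum_tR_t-\E^{\pi}\sum_tR_t$. We write $\p_t^\pi(x,a)$ for the
probability that $(X_t,A_t)=(x,a)$ under $\pi$.

The data $\mathcal D_N$ are $N\ge2$ independent trajectories
$(X_{i,t},A_{i,t},D_{i,t})_{t\le T}$ from a behavior policy $\pi^b$, which may
depend on the history. Let $N_t(a)$ count the trajectories with $A_{i,t}=a$, and
let $\obs=\{a:N_t(a)>0\}$. For $a\in\obs$, let $\widehat F_t(\cdot|a)$ be the
empirical CDF of the corresponding demands. Expectations $\E^\pi$ refer to a
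fresh trajectory, with the data held fixed.

\section{A Partial Identification Framework}\label{sec:partial}

\begin{assumption}[Monotonicity]\label{ass:mono}
For all $t$ and $d$, the map $a\mapsto F_t(d|a)$ is nondecreasing.
\end{assumption}

Fix $c\ge\sqrt{3/2}$ and put $\delta_t(a)=c\sqrt{\log N/N_t(a)}$. With $a'$
ranging over $\obs$, define
\begin{align*}
\widehat F_t^L(d|a)&=\max\Bigl(\{\varepsilon\}\cup
 \{\widehat F_t(d|a')-\delta_t(a'):a'\le a\}\Bigr),\\
\widehat F_t^U(d|a)&=\min\Bigl(\{1-\varepsilon\}\cup
 \{\widehat F_t(d|a')+\delta_t(a'):a'\ge a\}\Bigr).
\end{align*}
BWQ take the clipping level $\varepsilon$ small enough for the band to contain
the true CDF, which requires
\begin{equation}\label{eq:eps}
\varepsilon\le F_t(d|a)\le1-\varepsilon\qquad\text{for all }t,\ a\text{ and }d<L.
\end{equation}
We allow $\varepsilon=0$, for which this is automatic. Appendix~\ref{app:eps}
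treats small positive $\varepsilon$ without \eqref{eq:eps}.

Let $\Omega_t(a)$ be the set of CDFs $G$ on the nonnegative integers with
$\widehat F_t^L(d|a)\le G(d)\le\widehat F_t^U(d|a)$ for all $d<L$. To measure its
size, let $a^-\le a\le a^+$ be the nearest prices in $\obs$, so that
$a^-=a^+=a$ when $a$ is observed. If $a^-$ does not exist, set $F_t(d|a^-)=0$ and
$\delta_t(a^-)=0$. If $a^+$ does not exist, set $F_t(d|a^+)=1$ and
$\delta_t(a^+)=0$. BWQ's three cases then become the single formula
\begin{equation}\label{eq:eta}
\eta_t(x,a)=\sum_{d=0}^{x-1}\bigl[F_t(d|a^+)-F_t(d|a^-)\bigr]
+2x\bigl[\delta_t(a^+)+\delta_t(a^-)\bigr].
\end{equation}

\begin{lemma}\label{lem:band}
Under Assumptions~\ref{ass:demand} and~\ref{ass:mono} and \eqref{eq:eps}, the
following holds with probability at least $1-T/N$, for all $t$ and $a$:
$F_t(\cdot|a)\in\Omega_t(a)$, and
\[
\sum_{d<x}|G(d)-F_t(d|a)|\le\eta_t(x,a)
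\qquad\text{for all }G\in\Omega_t(a)\text{ and }x\le L.
\]
\end{lemma}

\section{Pessimistic and Opportunistic Strategies}\label{sec:strategies}

\subsection{The Refined Pessimistic Strategy}

Starting from $\widehat V_{T+1}=0$, compute for $t=T,\dots,1$
\begin{equation}\label{eq:dp}
\begin{split}
\widehat Q_t(x,a)&=\min_{G\in\Omega_t(a)}\E_{D\sim G}
 \Bigl[a(D\wedge x)+\widehat V_{t+1}\bigl(x-(D\wedge x)\bigr)\Bigr],\\
\widehat V_t(x)&=\max_{a\in\mathcal A}\widehat Q_t(x,a).
\end{split}
\end{equation}
The pessimistic policy $\widehat\pi$ posts a maximizing price. We denote its
regret by $\reg$.

\begin{remark}
This is BWQ's algorithm. They write the expectation, after summation by parts, as
$ax+\sum_{d<x}[\widehat V_{t+1}(x-d)-\widehat V_{t+1}(x-d-1)-a]G(d)$, and they
constrain only the coordinates $d<x$. The minimum is the same when $\Omega_t(a)$
is nonempty, since a feasible vector extends to $x\le d<L$ by
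$G(d)=\max\{G(x-1),\widehat F_t^L(d|a)\}$.
\end{remark}

The next lemma is the key step. It involves no policy and no probability.

\begin{lemma}[Swapping Lemma]\label{lem:swap}
Fix an initial stock $x_1$ and a price in $\mathcal A$ for each period. Let
$\rho(\mathbf d)$ be the total revenue under the demands
$\mathbf d=(d_1,\dots,d_T)$, and let $x_t$ be the opening stock of period $t$
under $\mathbf d$. For any other demands $\mathbf d'$,
\[
|\rho(\mathbf d)-\rho(\mathbf d')|\le
a_K\sum_{t=1}^T\bigl|(d_t\wedge x_t)-(d_t'\wedge x_t)\bigr|.
\]
\end{lemma}

Only the stocks under $\mathbf d$ appear on the right. This is why the regret
bound depends only on the trajectory of the optimal policy.

Following BWQ, let
$\mathcal M_t(x)=\{a:\p_t^{\pi^*}(x,a)>0\Rightarrow\p_t^{\pi^b}(x,a)>0\}$, and
define the estimation and identification terms
\begin{align*}
\Best&=\sum_{t=1}^T\E^{\pi^b}\left[
 \frac{\p_t^{\pi^*}(X_t,A_t)}{\p_t^{\pi^b}(X_t,A_t)}
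 \sqrt{\frac{\log N}{N_t(A_t)}}\;\one\{A_t\in\mathcal M_t(X_t)\}\right],\\
\Bid&=\sum_{t=1}^T\E^{\pi^*}\bigl[\eta_t(X_t,A_t)\,
 \one\{A_t\notin\mathcal M_t(X_t)\}\bigr],
\end{align*}
with the conventions $1/0=\infty$ and $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
\emph{(a)} Under Assumptions~\ref{ass:demand} and~\ref{ass:mono} and
\eqref{eq:eps}, with probability at least $1-T/N$,
\begin{equation}\label{eq:main}
\reg\ \le\ a_K\sum_{t=1}^T\E^{\pi^*}\eta_t(X_t,A_t)\ \le\
a_K\bigl(4cL\,\Best+\Bid\bigr).
\end{equation}
\emph{(b)} The bound is attainable. For every $T$, $L$ and price grid with
$K\ge3$, the two models of Example~\ref{ex:tight} generate the same data
distribution. In each, with probability tending to one as $N\to\infty$, $\reg$
matches the right side of \eqref{eq:main} up to a factor independent of $N$. The
estimation term dominates in one model and the identification term in the other.
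\end{theorem}

BWQ's Theorem~1 states $\reg\lesssim\Best+\Bid$ with failure probability
$\sum_t(|\obs|/N+\kappa_t)$, where $\kappa_t\ge0$ bounds the chance that a price
used by $\pi^b$ at time $t$ is missing from the sample. This is at least $T/N$,
so part (a) implies their bound.

\begin{remark}[Corrections to the printed statement]\label{rem:reading}
Two slips have to be repaired. To see that both matter, take $T=L=X_1=1$,
$\mathcal A=\{1,2\}$, $F_1(0|1)=F_1(0|2)=1/2$ and $\varepsilon<1/4$.

(i) BWQ print $x-1$ for the number of terms in $\sum_{d=0}^{x-1}$, where
\eqref{eq:eta} has $x$. If price $2$ is never used, their printed bound equals
$-1/2$.

(ii) Their band is printed with $a'<a$ and $a'>a$, although their proof uses
$a'=a$ for an observed price. With strict inequalities, price $2$ has pessimistic
value $2\varepsilon$. The regret then tends to $1/2$ even when both prices are
covered.

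Their formula for $\eta_t$ can also be read as using the strict neighbors of an
observed price. The outer bound in \eqref{eq:main} holds under that reading too,
because the proof of Lemma~\ref{lem:band} works for any observed $a^-\le a\le a^+$
and for the default values $0$ and $1$.
\end{remark}

\begin{example}\label{ex:tight}
Put $r=a_1/a_K$ and $\gamma_N=c\sqrt{2\log N/N}$. Fix
$0<\varepsilon<\frac12\min\{r,1/T\}$, and take $N$ so large that $\gamma_N\le1$.
Let $X_1=L$. Demand equals $L$ with probability $q_t(a)$ and is zero otherwise.
For $t<T$, let $q_t\equiv1/(2T)$ and let $\pi^b$ post $a_K$. In the last period,
$\pi^b$ chooses between $a_1$ and $a_K$ by a fair coin, and
\[
q_T(a_1)=\tfrac12,\qquad q_T(a_K)=\tfrac12\bigl[r+(1-r)\gamma_N\bigr].
\]
At the unobserved prices $a_1<a<a_K$, set $q_T(a)=q_T(a_K)$ in Model~I and
$q_T(a)=q_T(a_1)$ in Model~II. Both models satisfy the hypotheses of part (a).

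Let $p=(1-\frac1{2T})^{T-1}\ge\frac12$. We show that, with probability tending to
one, $\Best\le T\gamma_N$ in both models, and
\begin{equation}\label{eq:values}
\begin{aligned}
\text{Model I:}\quad&\reg=\tfrac12pL(a_K-a_1)\gamma_N,&\quad \Bid&=0;\\
\text{Model II:}\quad&\reg=\tfrac12pL(a_{K-1}-a_1),&\quad
 a_K\Bid&=\tfrac12pL(a_K-a_1)+o(1).
\end{aligned}
\end{equation}
\end{example}

Model~I uses the familiar tendency of a lower confidence bound to favor the
action with the smaller penalty \citep[see, e.g.,][]{xiao}. In Model~II, the
ratio of regret to bound tends to $(a_{K-1}-a_1)/(a_K-a_1)$, which can be
arbitrarily close to one. Hence no fixed smaller multiple of $a_K$ can replace
$a_K$ in \eqref{eq:main}.

\subsection{Opportunistic Strategy}

For $T=1$, let $[\ell(a),u(a)]$ be the range of the expected revenue at price $a$
over $\Omega_1(a)$. BWQ's opportunistic policy minimizes the worst-case regret
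$\max_{a'\ne a}u(a')-\ell(a)$. Their Theorem~2 claims that its regret is also
$\lesssim\Best+\Bid$. Their Example~5 observes that this policy can prefer an
unobserved price to an observed optimal one. That behavior is in fact
incompatible with the claimed bound.

\begin{prop}\label{prop:opp}
Take Model~I with $T=L=1$ and $\mathcal A=\{2,3,4\}$. With probability tending to
one, the opportunistic policy has regret at least $1/4$, whereas
$\Best+\Bid\le\gamma_N\to0$.
\end{prop}

Their proof treats the strongest rival of the optimal price as a rival of the
chosen price. This step fails when that rival is the chosen price itself.

\section{Discussion}\label{sec:discussion}

\head{What the proof uses}
Monotonicity and sampling enter only through Lemma~\ref{lem:band}. The coupling
therefore applies to any confidence sets that contain the true demand law, with
their widths in place of $\eta_t$. It never uses the optimality of $\pi^*$, so it
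also compares $\widehat\pi$ with any other policy.

\head{The meaning of attainability}
Attainability is an existence statement about the regret of this policy. It
cannot hold for every data distribution: with a single price, the regret is zero
and the bound is positive. Our example matches the estimation term within a
factor $16cT/(1-r)$. BWQ likewise allow factors depending on the horizon. We make
no claim of minimax optimality among all policies.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplemental Materials}\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:band}}

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} says that the
empirical CDF $\widehat F$ of $n$ independent draws from any CDF $F$ satisfies
$\Pr(\sup|\widehat F-F|>\delta)\le2e^{-2n\delta^2}$. Apply it conditionally on
$(A_{i,t})_{i\le N}$ to each of the at most $N$ prices observed at time $t$.
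Outside an event of probability at most $TN\cdot2N^{-2c^2}\le T/N$, every
$\widehat F_t(\cdot|a')$ is uniformly within $\delta_t(a')$ of $F_t(\cdot|a')$.
Then, for $d<L$,
\begin{equation}\label{eq:chain}
F_t(d|a^-)-2\delta_t(a^-)\le\widehat F_t^L(d|a)\le F_t(d|a)\le
\widehat F_t^U(d|a)\le F_t(d|a^+)+2\delta_t(a^+).
\end{equation}
The inner inequalities follow from monotonicity and \eqref{eq:eps}. The outer
ones follow by taking $a'=a^\pm$ in the definition of the band, and are trivial
for a missing neighbor. Both $G(d)$ and $F_t(d|a)$ lie between the two ends of
\eqref{eq:chain}. Summing over $d<x$ gives the claim. \qed

\subsection{Proof of Lemma \ref{lem:swap}}

Queue all customers in order of arrival, each tagged with the price of their
period. The buyers are those in the first $x_1$ places. Inserting or deleting one
customer adds at most one buyer and removes at most one, so it changes the
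revenue by at most $a_K$.

Now turn $\mathbf d'$ into $\mathbf d$ one entry at a time, from $t=1$ to $t=T$.
When entry $t$ is changed, the earlier entries are already those of $\mathbf d$,
so period $t$ opens with stock $x_t$. Its customers beyond the first $x_t$ can be
added or removed with no effect. The rest of the change takes
$|(d_t\wedge x_t)-(d_t'\wedge x_t)|$ insertions or deletions. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

Fix data for which the conclusion of Lemma~\ref{lem:band} holds, and let
$G_{t,y,a}$ attain the minimum defining $\widehat Q_t(y,a)$. Let $U_1,\dots,U_T$
be independent uniforms on $(0,1)$, independent of $X_1$. A store and its twin
open with stocks $X_1$ and $Y_1=X_1$. In period $t$, both post $A_t=a_t^*(X_t)$,
and their demands are
\[
D_t=\#\{d\ge0:F_t(d|A_t)<U_t\},\qquad
D_t'=\#\{d\ge0:G_{t,Y_t,A_t}(d)<U_t\}.
\]
Each sells from its own stock, and they earn $R_t$ and $R_t'$ respectively. Write
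$\E_t$ for expectation given $X_1,U_1,\dots,U_{t-1}$. Under this conditioning the
demands have CDFs $F_t(\cdot|A_t)$ and $G_{t,Y_t,A_t}$. In particular, the first
store follows $\pi^*$ in the true model.

The maximum in \eqref{eq:dp} gives the first line below. The minimum gives the
second, because $F_t(\cdot|a)\in\Omega_t(a)$:
\begin{align}
\E_t\bigl[R_t'+\widehat V_{t+1}(Y_{t+1})\bigr]
 &=\widehat Q_t(Y_t,A_t)\le\widehat V_t(Y_t),\notag\\
\E^{\widehat\pi}\bigl[R_t+\widehat V_{t+1}(X_{t+1})\,\big|\,X_t\bigr]
 &\ge\widehat V_t(X_t).\label{eq:pess}
\end{align}
Taking expectations and summing over $t$, we obtain
$\E\sum_tR_t'\le\E\widehat V_1(X_1)\le\E^{\widehat\pi}\sum_tR_t$. So $\reg$ is at
most the expected revenue gap between the two stores. Apply
Lemma~\ref{lem:swap} on each sample path, with the realized prices held fixed:
\[
\reg\le a_K\sum_{t=1}^T\E\bigl|(D_t\wedge X_t)-(D_t'\wedge X_t)\bigr|.
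\]
The absolute difference is at most the number of $d<X_t$ for which $U_t$ falls
between $F_t(d|A_t)$ and $G_{t,Y_t,A_t}(d)$. By Lemma~\ref{lem:band}, this number
has conditional mean at most $\eta_t(X_t,A_t)$. This proves the first inequality
in \eqref{eq:main}.

For the second, the pairs with $A_t\notin\mathcal M_t(X_t)$ contribute $\Bid$ to
$\sum_t\E^{\pi^*}\eta_t$. For the others, use
$\eta_t(x,a)\le4cL\sqrt{\log N/N_t(a)}$, which follows from \eqref{eq:eta} if $a$
is observed and is trivial otherwise. Changing measure from $\pi^*$ to $\pi^b$
bounds their contribution by $4cL\,\Best$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

It suffices to verify the claims in Example~\ref{ex:tight}. With probability
tending to one, the conclusion of Lemma~\ref{lem:band} holds and every price used
by $\pi^b$ at time $t$ has $N_t(a)\ge N/3$. We work on this event, where
$\Best\le T\sqrt{3\log N/N}\le T\gamma_N$.

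\emph{Before the last period, both $\pi^*$ and $\widehat\pi$ post $a_K$ at stock
$L$.} For $\pi^*$, this holds because demand does not depend on price. For
$\widehat\pi$, only $a_K$ is observed, so $\Omega_t(a_K)\subseteq\Omega_t(a)$ for
all $a$. Moreover, for fixed $G\in\Omega_t(a_K)$ the expectation in \eqref{eq:dp}
is strictly increasing in $a$, since $G(0)\le1-\varepsilon$. Both policies thus
enter period $T$ with stock $L$ with probability $p$, and with no stock
otherwise.

\emph{In the last period, $\widehat\pi$ posts $a_1$.} We have
$\widehat Q_T(L,a)=La[1-\widehat F_T^U(0|a)]$. Every unobserved price shares its
upper bound with $a_K$, and so has a smaller value than $a_K$. For
$a\in\{a_1,a_K\}$, Chebyshev's inequality gives
$\delta_T(a)=\gamma_N(1+o_p(1))$ and a sampling error
$O_p(N^{-1/2})=o_p(\gamma_N)$. Hence
$1-\widehat F_T^U(0|a)=q_T(a)-\gamma_N+o_p(\gamma_N)$, and
\[
\widehat Q_T(L,a_1)-\widehat Q_T(L,a_K)
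=\tfrac12L(a_K-a_1)\gamma_N+o_p(\gamma_N).
\]
With probability tending to one, $\widehat\pi$ therefore posts $a_1$, for an
expected revenue of $\frac12La_1$.

In Model~I, the best last price is $a_K$, with expected revenue
$\frac12L[a_1+(a_K-a_1)\gamma_N]$. Every pair with positive stock visited by
$\pi^*$ is covered, and $\eta_t(0,a)=0$, so $\Bid=0$. In Model~II, for large $N$,
the best last price is $a_{K-1}$, with expected revenue $\frac12La_{K-1}$, and
$\Bid=p\,\eta_T(L,a_{K-1})=\frac12pL(1-r)+o(1)$. This proves \eqref{eq:values}.
\qed

\subsection{Proof of Proposition \ref{prop:opp}}

The revenue ranges at the prices $2,3,4$ converge in probability to $\{1\}$,
$[3/4,3/2]$ and $\{1\}$. The worst-case regrets thus converge to $1/2$, $1/4$ and
$1/2$, and the policy posts $3$ with probability tending to one. This earns
$\frac34(1+\gamma_N)$, whereas the price $4$ earns $1+\gamma_N$. The bound on
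$\Best+\Bid$ was proved above. \qed

\section{Extension: Clipping When a CDF Reaches Zero or One}\label{app:eps}

Drop \eqref{eq:eps}, and suppose instead that
$0<\varepsilon\le\min\{1/2,(c/T)\sqrt{\log N/N}\}$. Then
Theorem~\ref{thm:main}(a) holds with $2a_K$ in place of $a_K$.

To see this, work on the event in the proof of Lemma~\ref{lem:band}. For $d<L$,
clip $F_t(d|a)$ to $[\varepsilon,1-\varepsilon]$, and give it the value $1$ for
$d\ge L$. The resulting CDF lies in $\Omega_t(a)$, because
$\varepsilon\le\delta_t(a')$ for all observed $a'$. Both $F_t(d|a)$ and every
feasible $G(d)$ still lie between the ends of \eqref{eq:chain}, so the width
bound is unchanged.

Only \eqref{eq:pess} is affected. When generated from one uniform $U$, the sales
under the true and the clipped CDF agree if $\varepsilon<U\le1-\varepsilon$. The
bracket in \eqref{eq:dp} lies in $[0,a_Kx]$, by backward induction. So
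\eqref{eq:pess} loses at most $2\varepsilon a_KX_t$, and the total loss is at
most
\[
2\varepsilon Ta_K\,\E X_1\le2ca_K\sqrt{\log N/N}\;\E X_1
\le a_K\,\E^{\pi^*}\eta_1(X_1,A_1).
\]
The last inequality holds because at least one of $a^-$ and $a^+$ exists. \qed

\end{document}
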